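\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\renewcommand{\Pr}{\mathbf{P}}

\begin{document}

\title[Bayesian inference from threshold data]{Bayesian inference from
  threshold data: non-identifiability from one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Suppose that the prevalence of a disease follows an
  Ornstein-Uhlenbeck process, and that each test only reports whether
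  it exceeds a threshold. A theorem of Bronstein, Engblom, and Marin
  states that the pseudo-posterior then tends to the prior restricted
  to a curve in parameter space. We give an elementary proof. It rests
  on one bound for the posterior density, valid for every data set and
  on the whole parameter space, from which the limit follows by
  dominated convergence. The proof covers both priors which give mass
  to the curve and priors with a density, and it also yields
  consistency when there are two thresholds. Examples show why the
  statement has to be made precise in the way we do.
\end{abstract}

\maketitle

\section{Introduction}

Inexpensive forms of disease surveillance often return a single bit
per test: a pathogen is detected or it is not. Before fitting a model
to such data, one would like to know which parameters a long record
will determine and which will remain a matter of prior belief.

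Bronstein, Engblom, and Marin \cite{BEM} answer this question for an
Ornstein-Uhlenbeck model of the prevalence. Their non-identifiability
theorem \cite[Theorem~4.2]{BEM} says that the data locate a curve of
parameters and leave the prior along it untouched. They identify the
curve through Slepian's lemma and analyticity. They then use
ergodicity to pass from the log-likelihood to a Kullback-Leibler
divergence, factor the likelihood through a quotient space, and invoke
a uniform gap outside each neighborhood of the true equivalence class.
The uniformity of this gap on a non-compact space, and the step from
concentration near the curve to the limit on it, are left to the
reader.

General results address these two steps under further hypotheses.
Miller \cite[Theorem~3]{Miller} proves concentration of generalized
posteriors, given either a uniform gap of this kind or convexity. That
a non-identified parameter keeps its conditional prior is a familiar
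principle \cite{Poirier}. It was made into a limit theorem by Moon and
Schorfheide \cite{MS} and, for quasi-likelihoods, by Jiang
\cite{Jiang}, in both cases starting from asymptotic normality in the
identified directions. Point estimation for clipped autoregressions is
considerably older, see Kedem \cite{Kedem}.

Our aim is a complete proof which needs none of this machinery. We
never take the limit of the log-likelihood. Instead, the
Cauchy-Schwarz inequality bounds the posterior density by the product
of a \emph{random number}, which stays bounded in probability, and a
\emph{deterministic function} of the parameter. No question of
uniformity then arises, and both of the steps above reduce to
integrating that function. The ingredients are classical. Separate
estimates for the numerator and the denominator of a posterior go back
to Schwartz \cite{Schwartz}, the Hellinger distance is the customary
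tool for likelihood ratios \cite{WS,GGV}, and Boucheron and Gassiat
\cite{BG} use Pearson's statistic to prove posterior concentration for
independent discrete data. The Gaussian integral which replaces
Slepian's lemma is also known \cite{Sheppard,Owen}; we include its
short derivation. What we contribute is the reduction of the theorem
to the bound in Lemma~\ref{lem:bound}.

We fix the model and the meaning of the theorem in \S\ref{sec:model},
and give the proof in \S\ref{sec:filter}. The examples in
\S\ref{sec:illustrations} mark the limits of the statement and play no
part in the proof. A short discussion follows in
\S\ref{sec:conclusions}.

\section{The clipped Ornstein-Uhlenbeck process}
\label{sec:model}

This section recalls the setting of \cite[\S4]{BEM} and spells out
what it means to restrict a prior to a curve.

\subsection{Data and pseudo-likelihood}

The parameter is
$u = (\alpha,\beta,\gamma) \in \R\times(0,1)\times(0,\infty)$, with
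true value $u_0$. Sampled at equidistant times, the process and its
measurements are
\begin{equation}
  \label{eq:AR}
  X_{i+1} = \alpha_0+\beta_0(X_i-\alpha_0)+\gamma_0^{-1/2}\xi_i,
  \qquad Y_i = \one_{X_i\ge c},
\end{equation}
where $c$ is known and the $\xi_i$ are independent standard normal
variables. The initial value $X_0$ may be any integrable variable
independent of them, so both a fixed and a stationary start are
allowed.

Fix $p\ge1$. For a pattern $b\in\{0,1\}^{p+1}$, let $\varphi_u(b)$ be
the probability that $p+1$ consecutive measurements of the
\emph{stationary} process with parameter $u$ equal $b$. A prior is a
finite non-zero Borel measure $\Pi$. The pseudo-likelihood and the
posterior are
\begin{equation}
  \Lik_N(u) = \prod_{i=0}^{N-p}\varphi_u(Y_i,\ldots,Y_{i+p}),
  \qquad
  d\Pi_N = \frac{\Lik_N\,d\Pi}{\int\Lik_N\,d\Pi},
\end{equation}
and $n = N-p+1$ will denote the number of factors.

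Once standardized, the stationary process is a centered Gaussian
sequence $(Z_i)$ with covariances $\beta^{|i-j|}$, and the threshold
becomes
\begin{equation}
  \label{eq:a}
  a = \sqrt{\gamma(1-\beta^2)}\,(c-\alpha).
\end{equation}
Thus $\varphi_u(b)$ is the integral of the density of
$(Z_i-a)_{i=0}^p$ over a fixed orthant. It is therefore a positive and
smooth function of $w = (a,\beta)$ alone. In particular, $\Lik_N$ is
constant on the curve
\begin{equation}
  \cE = \{u;\; w = w_0\}
  = \{u;\; \beta=\beta_0,\
  \sqrt{\gamma}(c-\alpha) = \sqrt{\gamma_0}(c-\alpha_0)\}.
\end{equation}

\subsection{The restricted prior}

Theorem~4.2 of \cite{BEM} asserts that
\begin{equation}
  \label{eq:claim}
  \int f\,d\Pi_N \longrightarrow \int_\cE f\,d\tilde\Pi
\end{equation}
for bounded $f$, when the prior is non-zero on $\cE$ and $\tilde\Pi$
is its restriction to $\cE$. The normalizations and the mode of
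convergence are implicit there, and the hypothesis has two natural
readings. We treat both.

In the first, $\Pi(\cE)>0$ and
$\tilde\Pi = \Pi(\,\cdot\cap\cE)/\Pi(\cE)$.

In the second, $\Pi$ has a density $\rho$ and restriction means
conditioning on $w = w_0$. Changing variables from $u$ to $(w,\gamma)$
gives $\int f(u)g(w)\,d\Pi = \int m_f(w)g(w)\,dw$ for bounded Borel
$f$ and $g$, where
\begin{equation}
  \label{eq:m}
  m_f(w) = \int_0^\infty
  (f\rho)\Big(c-\frac{a}{\sqrt{\gamma(1-\beta^2)}},\beta,\gamma\Big)
  \frac{d\gamma}{\sqrt{\gamma(1-\beta^2)}}.
\end{equation}
The restricted prior is given by
$\int_\cE f\,d\tilde\Pi = m_f(w_0)/m_1(w_0)$, provided that
$0<m_1(w_0)<\infty$. Now $\cE$ is a null set, so some condition must
tie the values on $\cE$ to those nearby; for $f = \one_\cE$ the two
sides of \eqref{eq:claim} are $0$ and $1$. We shall only ask that
$w_0$ be a \emph{Lebesgue point} of $m = m_1$ and of $m = m_f$, that
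is,
\begin{equation}
  \label{eq:Lebesgue}
  \int_{|w-w_0|\le\varepsilon}|m(w)-m(w_0)|\,dw = o(\varepsilon^2)
  \quad\text{as }\varepsilon\to0.
\end{equation}

\section{Bayesian filtering of threshold data}
\label{sec:filter}

We prove \eqref{eq:claim} in \S\ref{subsec:binary} and reuse the
argument for two thresholds in \S\ref{subsec:trinary}. Put
$q = \varphi_{u_0}$, and let $\hat q(b)$ be the relative frequency of
$b$ among the $n$ observed patterns. We work with the Hellinger
distance $H$ and Pearson's statistic $Q_N$,
\begin{equation}
  H(u)^2 = \sum_b\Big(\sqrt{\varphi_u(b)}-\sqrt{q(b)}\Big)^2,
  \qquad
  Q_N = n\sum_b\frac{(\hat q(b)-q(b))^2}{q(b)}.
\end{equation}
Note that $H$ does not involve the data and $Q_N$ does not involve
$u$. The letter $C$ stands for positive constants, not always the
same, which do not depend on $u$, $N$, or the data.

\subsection{Binary measurements}
\label{subsec:binary}

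The following inequality is the heart of the proof.

\begin{lemma}[\textit{Posterior bound}]
  \label{lem:bound}
  Let $K = 4/\min_b q(b)$. If $0\le r\le K^{-1/2}$ and
  $\Pi(H\le r)>0$, then for all data and all $u$,
  \begin{equation}
    \label{eq:bound}
    \frac{\Lik_N(u)}{\int\Lik_N\,d\Pi} \le
    e^{4Q_N}\cdot\frac{e^{Knr^2-nH(u)^2/2}}{\Pi(H\le r)}.
  \end{equation}
\end{lemma}

\begin{proof}
  With $t_b = \sqrt{\varphi_u(b)/q(b)}-1$ we have
  $\sum q(b)t_b^2 = H^2$, $2\sum q(b)t_b = -H^2$, and
  \[
    \Lambda(u) := \log\frac{\Lik_N(u)}{\Lik_N(u_0)}
    = 2n\sum\hat q(b)\log(1+t_b).
  \]
  By the Cauchy-Schwarz inequality,
  \[
    \Big|2n\sum\hat q(b)t_b+nH^2\Big|
    = 2n\Big|\sum(\hat q(b)-q(b))t_b\Big|
    \le 2\sqrt{nQ_N}\,H \le 2Q_N+\tfrac12nH^2.
  \]
  Since $\log(1+t)\le t$, it follows that $\Lambda\le 2Q_N-nH^2/2$
  everywhere. On $\{H\le r\}$ we have $t_b^2\le KH^2/4\le1/4$, so that
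  $\log(1+t_b)\ge t_b-t_b^2$ and
  \[
    \Lambda \ge -2Q_N-\tfrac32nH^2-\tfrac12KnH^2 \ge -2Q_N-Knr^2.
  \]
  Insert the first estimate in the numerator of
  $e^{\Lambda(u)}/\int e^\Lambda\,d\Pi$ and the second in the
  denominator.
\end{proof}

To use \eqref{eq:bound} we need one fact about $H$ and one about
$Q_N$.

\begin{lemma}[\textit{Distance to the curve}]
  \label{lem:H}
  For all $u$,
  \[
    C^{-1}\min(1,|w-w_0|) \le H(u) \le C|w-w_0|.
  \]
  In particular, $\cE = \{H=0\}$.
\end{lemma}

\begin{proof}
  The upper bound holds because $\sqrt{\varphi_u(b)}$ is smooth in $w$
  and $H$ is bounded. For the lower bound, let
  $\Psi_1(w) = \Pr(Z_0<a)$, and let $\Psi_2(w)$ be the probability that
  exactly one of $Z_0,Z_1$ is at least $a$. By symmetry $\Psi_2$ is
  even in $a$, so we compute it for $a\ge0$. In polar coordinates,
  $(Z_0,Z_1) = (R\cos T,R\cos(T-\theta))$, where
  $\theta = \arccos\beta$, $\Pr(R>x) = e^{-x^2/2}$, and $T$ is uniform
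  on the circle and independent of $R$. Given $R$, the events
  $Z_0\ge a$ and $Z_1\ge a$ are arcs of length
  $\ell = 2\arccos\min(1,a/R)\le\pi$, offset by $\theta$. Their
  symmetric difference has length $2\min(\theta,\ell)$, whence
  \begin{equation}
    \label{eq:switch}
    \Psi_2(w) = \frac1\pi\int_0^\theta\Pr(\ell>t)\,dt
    = \frac1\pi\int_0^{\arccos\beta}
    \exp\Big(-\frac{a^2}{2\cos^2(t/2)}\Big)\,dt.
  \end{equation}
  Thus $\partial_a\Psi_1>0$, $\partial_\beta\Psi_1 = 0$, and
  $\partial_\beta\Psi_2<0$. The map $\Psi = (\Psi_1,\Psi_2)$ is
  therefore injective with invertible Jacobian, and its inverse is
  defined and Lipschitz on a disc around $\Psi(w_0)$. Whether or not
  $\Psi(w)$ lies in this disc, we get
  \[
    C^{-1}\min(1,|w-w_0|) \le |\Psi(w)-\Psi(w_0)|
    \le 2\sum_b|\varphi_u(b)-q(b)| \le 4H(u).
  \]
  The last two steps use that $\Psi_1$ and $\Psi_2$ are sums of
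  pattern probabilities, as $p\ge1$, and the Cauchy-Schwarz
  inequality.
\end{proof}

\begin{lemma}[\textit{Pattern frequencies}]
  \label{lem:Q}
  We have $\Expect Q_N\le C$, and $Q_N/n\to0$ almost surely.
\end{lemma}

\begin{proof}
  Fix $b$ and put $D_i = \one_{(Y_i,\ldots,Y_{i+p}) = b}-q(b)$. Let
  $\normal(\alpha_0,v)$ be the stationary law of \eqref{eq:AR}. For
  $j>k$, the law of $X_j$ given $X_0,\ldots,X_k$ is
  \[
    \normal\big(\alpha_0+\beta_0^{j-k}(X_k-\alpha_0),\;
    v-v\beta_0^{2(j-k)}\big).
  \]
  This is within $C\beta_0^{j-k}(1+|X_k|)$ of the stationary law in
  total variation, because the derivatives of a normal density in its
  mean and variance are bounded in $L^1$ for variances at least
  $v-v\beta_0^2$. If $X_j$ had the stationary law, $D_j$ would have
  mean zero. Hence, by the Markov property,
  \[
    \big|\Expect[D_j\mid X_0,\ldots,X_k]\big|
    \le C\beta_0^{j-k}(1+|X_k|).
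  \]
  Take $k = i+p$. As $|D_i|\le1$ and $\sup_k\Expect|X_k|<\infty$, we
  obtain $|\Expect D_iD_j|\le C\beta_0^{j-i}$ for $j>i+p$, and
  trivially also for $i\le j\le i+p$. Summation gives
  $\Expect(\hat q(b)-q(b))^2\le C/n$, which is the first claim. By
  Chebyshev's inequality and the Borel-Cantelli lemma, $\hat q\to q$
  almost surely along the squares $n = l^2$. Between consecutive
  squares $\hat q$ moves by $O(1/l)$, and the second claim follows.
\end{proof}

The theorem now comes from three choices of the radius $r$.

\begin{theorem}[\textit{Non-identifiability}]
  \label{th:main}
  Let $p\ge1$, let $\Pi$ be a prior, and let $f$ be a bounded Borel
  function. As $N\to\infty$, the following hold.
  \begin{enumerate}
  \item[(a)] If $\Pi(\cE)>0$, the total variation distance between
    $\Pi_N$ and $\tilde\Pi$ tends to zero in probability. In
    particular, \eqref{eq:claim} holds in probability.
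  \item[(b)] If $\Pi$ has a density, $0<m_1(w_0)<\infty$, and $w_0$ is
    a Lebesgue point of $m_1$ and $m_f$, then \eqref{eq:claim} holds
    in probability.
  \item[(c)] If $\Pi(|w-w_0|<\varepsilon)>0$ for all $\varepsilon>0$,
    as is the case in \textup{(a)} and \textup{(b)}, then almost surely
    the posterior law of $w$ tends weakly to $\delta_{w_0}$. If
    moreover the conditional prior mean of $f$ given $w$ has a version
    $F$ which is continuous at $w_0$, then $\int f\,d\Pi_N\to F(w_0)$
    almost surely.
  \end{enumerate}
\end{theorem}

\begin{proof}
  By Lemma~\ref{lem:Q} and Markov's inequality, $e^{4Q_N}$ is bounded
  in probability.

  (a) Take $r = 0$ in \eqref{eq:bound}. Since $\cE = \{H = 0\}$,
  \[
    1-\Pi_N(\cE) \le
    \frac{e^{4Q_N}}{\Pi(\cE)}\int_{H>0}e^{-nH^2/2}\,d\Pi,
  \]
  and the integral tends to zero by dominated convergence. As $\Lik_N$
  is constant on $\cE$, conditioning $\Pi_N$ on $\cE$ gives exactly
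  $\tilde\Pi$. The left-hand side is thus the total variation
  distance.

  (b) After subtracting a constant from $f$ we may assume that
  $m_f(w_0) = 0$. Regard $H$ as a function of $w$. By
  Lemma~\ref{lem:H} and \eqref{eq:Lebesgue}, for large $n$ and as
  $s\to0$,
  \[
    \Pi(H\le n^{-1/2})\ge\frac1{Cn}, \qquad
    G(s) := \int_{H^2\le s}|m_f|\,dw = o(s).
  \]
  Since $G$ is bounded, also $G(s)\le Cs$ for all $s$. Take
  $r = n^{-1/2}$ in \eqref{eq:bound}, whose left-hand side depends on
  $u$ only through $w$. With Fubini's theorem this gives
  \[
    \Big|\int f\,d\Pi_N\Big|
    \le Ce^{4Q_N}\,n\int|m_f|\,e^{-nH^2/2}\,dw
    = Ce^{4Q_N}\int_0^\infty nG(2t/n)\,e^{-t}\,dt.
  \]
  The last integrand tends to zero and is at most $Cte^{-t}$, so
  dominated convergence applies again.

  (c) Let $\varepsilon>0$. By Lemma~\ref{lem:H}, there is a
  $\delta\in(0,1)$ such that $H\ge\delta$ wherever
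  $|w-w_0|\ge\varepsilon$, and $\Pi(H\le r)>0$ for every $r>0$. Take
  $r = \delta/(2\sqrt K)$ in \eqref{eq:bound}. Then
  \[
    \Pi_N(|w-w_0|\ge\varepsilon)\le Ce^{4Q_N-n\delta^2/4},
  \]
  which tends to zero on the almost sure event that $Q_N/n\to0$.
  Finally, $\int f\,d\Pi_N = \int F(w)\,d\Pi_N$ because $\Lik_N$ is a
  function of $w$, and $|F(w)|\le\sup|f|$ holds $\Pi$-almost
  everywhere. This gives the last assertion.
\end{proof}

\begin{remark}
  The functions $m_1$ and $m_f$ are integrable. By Lebesgue's
  differentiation theorem, the hypotheses of (b) therefore hold for
  $\Pi$-almost every $u_0$, \emph{whatever} the integrable density and
  the bounded $f$. They hold at a given $u_0$ with $\rho(u_0)>0$ if,
  for instance, $\rho$ and $f$ are continuous and
  $\rho(u)\le g(\gamma)$ with
  $\int g(\gamma)\gamma^{-1/2}\,d\gamma<\infty$. Indeed $m_1$ and $m_f$
  are then continuous by \eqref{eq:m}, and (c) with $F = m_f/m_1$ shows
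  that \eqref{eq:claim} holds almost surely.
\end{remark}

\subsection{Trinary measurements}
\label{subsec:trinary}

Lemmas~\ref{lem:bound} and~\ref{lem:Q} only use that there are
finitely many patterns, each of positive probability. We can thus
recover \cite[Theorem~4.6]{BEM} as well, without passing through the
conditional result \cite[Theorem~4.5]{BEM}.

\begin{corollary}[\textit{Two thresholds}]
  Let $p\ge1$, $c_1<c_2$, and $Y_i = \one_{X_i>c_1}+\one_{X_i>c_2}$,
  and define $\varphi_u$ and $\Pi_N$ accordingly. If $u_0$ is in the
  support of $\Pi$, then almost surely $\Pi_N\to\delta_{u_0}$ weakly.
  The same holds for the flat prior $du$.
\end{corollary}

\begin{proof}
  Let $a_1,a_2$ be the standardized thresholds \eqref{eq:a}. Both
  binary measurements are functions of $Y_i$. So if $H(u)\to0$, then
  by Lemma~\ref{lem:H} the triple $(a_1,a_2,\beta)$ tends to its true
  value. Since $a_2-a_1 = \sqrt{\gamma(1-\beta^2)}(c_2-c_1)$, this
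  forces $\gamma\to\gamma_0$ and then $\alpha\to\alpha_0$. Hence $H$ is
  bounded away from zero outside any neighborhood of $u_0$. As $H$ is
  continuous, $\Pi(H\le r)>0$ for $r>0$, and the proof of (c) applies.

  For the flat prior, fix a pattern $b$ beginning with $(0,2)$. We
  have $du = C(1-\beta^2)^{-1}da_1\,da_2\,d\beta$ and
  \[
    \iint_{a_1<a_2}\varphi_u(b)\,da_1\,da_2
    \le \tfrac12\Expect(Z_1-Z_0)_+^2 = \tfrac12(1-\beta),
  \]
  so $\varphi_u(b)\,du$ is a finite measure of full support. Almost
  surely $b$ occurs, and we move one factor $\varphi_u(b)$ from
  $\Lik_N$ into the prior. Lemma~\ref{lem:bound} holds for any pattern
  counts, and lowering one count by one does not affect $Q_N/n\to0$.
\end{proof}

\section{Illustrations}
\label{sec:illustrations}

Two examples explain the form of Theorem~\ref{th:main}. In
\S\ref{subsec:escape} we see that continuity of $\rho$ and $f$ cannot
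replace the hypothesis of (b), and in \S\ref{subsec:mode} that (a) is
false with almost sure convergence.

\subsection{Escape along the curve}
\label{subsec:escape}

In the coordinates $(w,\gamma)$, start from a bounded, continuous, and
positive prior density with $m_1(w_0)<\infty$. For each $k\ge1$, add a
continuous nonnegative bump of mass $2^{-k}$ with compact support in
$\{0<|w-w_0|<2^{-k},\ k<\gamma<k+1\}$. The density remains continuous,
positive, and integrable, and $\tilde\Pi$ is unchanged. By
Lemma~\ref{lem:H}, however, $\Pi(H\le n^{-1/2})\ge n^{-1/2}/C$, whereas
$\int_{\gamma\le M}e^{-nH^2/2}\,d\Pi = O(1/n)$ for every fixed $M$. Now
\eqref{eq:bound} gives $\Pi_N(\gamma\le M)\to0$ in probability, so
\eqref{eq:claim} fails for $f = e^{-\gamma}$.

\subsection{The mode of convergence}
\label{subsec:mode}

A pseudo-likelihood treats dependent patterns as independent, and so
gives too much weight to rare fluctuations in the data.

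\begin{proposition}[\textit{No almost sure limit}]
  Let $p = 1$, $\alpha_0 = c$, and $\beta_0 = 1/2$. There are a prior
  with $\Pi(\cE)>0$ and a bounded continuous $f$ such that
  $\int_\cE f\,d\tilde\Pi = 0$, while $\limsup\int f\,d\Pi_N = 1$
  almost surely.
\end{proposition}

\begin{proof}
  By \eqref{eq:switch}, $\Psi(w_0) = (1/2,1/3)$, and the range of
  $\Psi$ is open. For small $x$ there is thus a parameter $u(x)$ with
  $\gamma = \gamma_0+1$ and $\Psi = (1/2+x/3,1/3)$. It gives the
  patterns $00,01,10,11$ the probabilities $(1+x)/3$, $1/6$, $1/6$,
  $(1-x)/3$. For a large $k_0$, put
  \[
    \Pi = \delta_{u_0}+\sum_{k\ge k_0}k^{-3/2}\delta_{u(2^{-k})},
    \qquad f = \min(1,|\gamma-\gamma_0|),
  \]
  so that $\int f\,d\Pi_N = 1-\Pi_N(\{u_0\})$. By Lemma~\ref{lem:Q},
  almost surely, as $n\to\infty$ and $x\to0$,
  \begin{equation}
    \label{eq:expansion}
    \Lambda(u(x)) = xS_n-\big(\tfrac13+o(1)\big)nx^2,
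  \end{equation}
  where
  $S_n = n\hat q(00)-n\hat q(11) = \sum_{i=1}^n(1-2Y_i)+O(1)$.

  We use the law of the iterated logarithm
  \cite[Theorem~17.0.1]{MT}. For a $V$-uniformly ergodic chain and a
  bounded $g$ with stationary mean zero, it states that
  \[
    \limsup_{n\to\infty}
    \frac{\sum_{i=1}^n g(X_i)}{\sqrt{2\sigma^2n\log\log n}} = 1
    \quad\text{almost surely,}
  \]
  provided that
  $\sigma^2 = \Expect g(X_0)^2+2\sum_{j\ge1}\Expect g(X_0)g(X_j)$,
  computed in stationarity, is positive. The chain \eqref{eq:AR}
  qualifies, since it has a positive continuous transition density and
  $V(z) = 1+|z-\alpha_0|$ satisfies the drift condition
  $\Expect[V(X_1)\mid X_0]\le\beta_0V(X_0)+C$
  \cite[Theorem~16.0.1]{MT}. For $g(X_i) = 1-2Y_i$, formula
  \eqref{eq:switch} gives
  \[
    \sigma^2 = 1+2\sum_{j\ge1}\Big(1-\frac2\pi\arccos2^{-j}\Big)
    \ge\frac53.
  \]
  With $\lambda = \log\log n$, we conclude that almost surely
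  $S_n\ge\sqrt{3n\lambda}$ for infinitely many $n$. For such $n$,
  choose $k$ so that $2^{-k} = y\sqrt{3\lambda/n}$ with $1\le y<2$.
  Then \eqref{eq:expansion} yields
  $\Lambda(u(2^{-k}))\ge(3y-y^2-o(1))\lambda\ge(2-o(1))\lambda$. Since
  $k = O(\log n)$, the posterior odds of $u(2^{-k})$ against $u_0$ are
  at least $(\log n)^{1/2-o(1)}$, which tends to infinity.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The non-identifiability theorem follows from a single inequality, in
which the data enter only through Pearson's statistic. The
Ornstein-Uhlenbeck model is needed for two facts. Its correlations
decay geometrically, and the probabilities of a negative test and of a
change between consecutive tests determine $w$.

In both examples of \S\ref{sec:illustrations} the posterior law of $w$
concentrates at $w_0$ almost surely, and yet the posterior does not
converge almost surely to the restricted prior. Concentration alone is
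therefore not enough to determine the limit along the curve. The bound
\eqref{eq:bound} settles the two questions together, and it is
available for any test with finitely many outcomes whose patterns have
positive probability.

\begin{thebibliography}{99}

\bibitem{BG} S.~Boucheron and E.~Gassiat. A Bernstein-von Mises theorem
  for discrete probability distributions. \emph{Electron. J. Stat.},
  3:114--148, 2009.

\bibitem{BEM} S.~Bronstein, S.~Engblom, and R.~Marin. Bayesian
  inference in epidemics: linear noise analysis. arXiv:2203.10906,
  2022.

\bibitem{GGV} S.~Ghosal, J.~K. Ghosh, and A.~W. van der Vaart.
  Convergence rates of posterior distributions. \emph{Ann. Statist.},
  28:500--531, 2000.

\bibitem{Jiang} W.~Jiang. On limiting distribution of quasi-posteriors
  under partial identification. arXiv:1610.01747, 2016.

\bibitem{Kedem} B.~Kedem. Estimation of the parameters in stationary
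  autoregressive processes after hard limiting. \emph{J. Amer. Statist.
    Assoc.}, 75:146--153, 1980.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and
    Stochastic Stability}. Springer, London, 1993.

\bibitem{Miller} J.~W. Miller. Asymptotic normality, concentration, and
  coverage of generalized posteriors. \emph{J. Mach. Learn. Res.}, 22,
  2021. arXiv:1907.09611.

\bibitem{MS} H.~R. Moon and F.~Schorfheide. Bayesian and frequentist
  inference in partially identified models. \emph{Econometrica},
  80:755--782, 2012.

\bibitem{Owen} D.~B. Owen. Tables for computing bivariate normal
  probabilities. \emph{Ann. Math. Statist.}, 27:1075--1090, 1956.

\bibitem{Poirier} D.~J. Poirier. Revising beliefs in nonidentified
  models. \emph{Econometric Theory}, 14:483--509, 1998.

\bibitem{Schwartz} L.~Schwartz. On Bayes procedures. \emph{Z.
    Wahrscheinlichkeitstheorie verw. Gebiete}, 4:10--26, 1965.

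\bibitem{Sheppard} W.~F. Sheppard. On the calculation of the double
  integral expressing normal correlation. \emph{Trans. Cambridge
    Philos. Soc.}, 19, 1900.

\bibitem{WS} W.~H. Wong and X.~Shen. Probability inequalities for
  likelihood ratios and convergence rates of sieve MLEs. \emph{Ann.
    Statist.}, 23:339--362, 1995.

\end{thebibliography}

\end{document}
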